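# How Accurate Must a Diffusion Model Be to Stay in Key? The Cost of Hard Guidance with Few Wrong Notes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-grained guidance keeps a piano-roll diffusion model in key with no extra network calls, but it need not sample the data conditioned on being in key. We study the worst-case number of calls to a black-box network that conditional sampling requires. The data lie in $\{0,1\}^d$, and between one third and two thirds of the positions are forbidden. Every roll has at most $k$ forbidden notes, and it has none with probability at least $a$. The network has mean-square error at most $\delta$ at every noise level.

Suppose $\log d\ll k\ll d$, $a=e^{-\alpha k}$ and $\delta=(k/d)^{2\rho k}$. For $\rho<1$ we prove that the optimal number of calls is $\exp\big(k(\alpha-I(\rho))_++o(k)\big)$, where $I$ is the large-deviation rate function of a fair coin. For $\rho>1$ it is $e^{o(k)}$. With no bound on the number of forbidden notes, and $\log d\ll\log(1/a)\le d$, polynomially many calls become possible at $\log(1/\delta)\approx\sqrt{d\log(1/a)}$, up to a factor $O(\log d)$. The lower bounds are unconditional and allow gradient queries. The upper bounds come from a training-free sampler based on approximate inclusion–exclusion.

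## 1. Introduction

A diffusion model (Ho et al., 2020) with a small mean-square error samples its data distribution efficiently (Chen et al., 2023). Conditional sampling is less well understood, for two reasons. (1) A sample may satisfy a constraint and still be unlike anything in the data. (2) Guidance moves the sampler to inputs on which the network was not trained.

Both issues arise in symbolic music. The Fine-Grained Guidance (FGG) of Zhu et al. (2025) clips the predicted piano roll at out-of-key positions in every step. Their Proposition 1 bounds the resulting distortion in terms of the network error $\delta$. Its proof assumes that all data already obey the key, whereas one of their applications is to modes that the training set lacks. We ask how far such a guarantee can be extended, by any sampler, when in-key data are rare.

The answer depends on a feature of the data that their work draws attention to: a roll has thousands of forbidden positions, but only a few are occupied. Write $d$ for the number of positions, $k$ for the maximum number of wrong notes, and $a$ for a lower bound on the probability of having none. We obtain the following.

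- **Limitation.** Let $r<k\le d/600$, and let one third to two thirds of the positions be forbidden. At error $2d(28k/d)^{2r+2}$, every sampler needs about $\gamma_{k,r}/a$ calls, up to a factor $O(\sqrt k)$ and a cap of $e^{d/24}$. Here $\gamma_{k,r}=e^{-\Theta((r+1)^2/k)}$ is explicit (Proposition 2).
- **Methodology.** A signed combination of $r+1$ very small shifts of the network input achieves the same factor $\gamma_{k,r}$, given a somewhat smaller error (Proposition 1).
- **Sharpness.** For $\log d\ll k\ll d$ and $\log(1/a)\asymp k$, the two bounds give the exact exponent of the cost, except at one critical accuracy where it can jump. For fixed $k$ and small $a$, the accuracy needed for a fixed polynomial budget is $a^2d^{-2k}$, up to a power of $d$ independent of $k$ (Proposition 3).

### 1.1 Related Work

**Controlled Diffusion Models.** Projection (Zhu et al., 2025), gradient guidance (Chung et al., 2023) and selection among candidates (Huang et al., 2024) all use the network through values or derivatives. Our lower bound covers each of them.

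With exact scores, a linear tilt amounts to a shift of the input. Moitra et al. (2026) prove this and leave the effect of score error open. McDonald and Bartlett (2026) treat infilling on the hypercube as an infinite linear tilt. They observe that the shifted inputs are out of distribution, and they change the training to cover them. We use the same identity, leave the network unchanged, and determine how accurate it must be.

**Lower Bounds.** The closest result is that of Gupta et al. (2024). Under cryptographic assumptions, they show that posterior sampling from polynomially accurate scores is intractable and that rejection sampling is essentially optimal. Our bounds are unconditional in the query model. They hold at exponentially small errors, and we match them across the transition from hard to easy.

From their construction we borrow the idea of a secret that is invisible at high noise and attached to a label that is decodable at low noise. Hidden codebooks and oracles that imitate a reference score appear in lower bounds for unconditional sampling (Xun and Price, 2026; Wang and Zhang, 2026).

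**Polynomial Approximation.** Approximating the indicator of "no event occurs" by a low-degree polynomial is the subject of approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996). The degree $\sqrt{k\log(1/a)}$ is the small-error approximate degree of OR (Buhrman et al., 1999). Dual moment matching is a standard source of statistical lower bounds (Wu and Yang, 2019). Our contribution is to show that each degree costs a factor of about $(d/k)^2$ in denoiser accuracy, in both directions.

## 2. Background: Hard Constraints on Piano Rolls

**Data Representation.** We flatten an $L\times H$ roll into $x\in\{0,1\}^d$, with data law $P$. A key forbids a set $S$ of positions. Put
$$W(x)=\sum_{i\in S}x_i,\qquad A=\{W=0\},\qquad P_A=P(\cdot\mid A).$$
Call $S$ *balanced* if $d/3\le|S|\le 2d/3$. Diatonic and pentatonic keys forbid five and seven of the twelve pitch classes, so both are balanced.

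**Formulation of the Diffusion Model.** For $X\sim P$ and $\xi\sim\mathcal N(0,I)$, let
$$\Theta_t=t\big(X-\tfrac12\mathbf 1\big)+\sqrt t\,\xi .$$
This is an affine image of the DDPM state with $t=\bar\alpha/(1-\bar\alpha)$. Since $(x_i-\frac12)^2$ is constant, the posterior given $\Theta_t=\theta$ is
$$P^\theta(x)\propto P(x)e^{\langle\theta,x\rangle}.$$
Its mean $m(\theta)$ is the exact denoiser. A network $\hat m$ is *$\delta$-accurate* if
$$t\,\mathbb E\|\hat m(\Theta_t,t)-m(\Theta_t)\|^2\le\delta\qquad\text{for all }t>0. \tag{1}$$
The left side is the mean-square error of the noise prediction, so (1) is the assumption of Zhu et al. (2025).

**Cost of Guidance.** Let $N^*=N^*(S,k,a,\delta)$ be the least $N$ for which some randomized adaptive algorithm, making at most $N$ network calls, samples within total variation $1/4$ of $P_A$. The algorithm knows $S,k,a,\delta$. It must succeed for every $P$ with $W\le k$ almost surely and $P(A)\ge a$, and for every $\delta$-accurate network. The cost is nondecreasing in $k$ and $\delta$. All logarithms are natural.

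**An Extremal Quantity.** For integers $k\ge1$ and $0\le r\le k$, define
$$\gamma_{k,r}=\Big(\prod_{j=0}^{r}\frac{k-j}{k+j+1}\Big)^{1/2}.$$
Note that $\gamma_{k,k}=0$. The following facts are classical in substance, and Appendix A.1 proves them.

**Lemma 1.** *Write $\gamma=\gamma_{k,r}$.*

*(a) Some polynomial $q$ of degree at most $r$ has $q(0)=1$ and $|q(j)|\le\sqrt2\,\gamma$ for $j=1,\dots,k$.*

*(b) If $r<k$, there are laws $\nu_\pm$ on $\{0,\dots,k\}$ with the same first $r$ moments, such that $\nu_-(0)=0$ and $\nu_+(0)\ge\gamma/\sqrt k$.*

*(c) If $r<k$, then $e^{-3(r+1)^2/k}\le\gamma\le e^{-(r+1)^2/(2k+1)}$.*

## 3. Methodology: Sieve Guidance

The map $\theta\mapsto m(\theta-v\mathbf 1_S)$ is the denoiser of the law proportional to $e^{-vW}P$. With an exact network we could send $v\to\infty$. At high noise, however, (1) controls the network only for $v$ of order $1/d$, and one such shift barely penalizes a wrong note. We therefore combine several shifts with signs.

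### 3.1 A Sieve Made of Small Shifts

Fix an integer $r$ and a real $\tau$ with $1\le\tau\le r\le k\le d$. Set
$$\lambda=\frac{\tau}{rd},\qquad \Lambda=\Big(\frac{60\,rd}{\tau k}\Big)^r.$$

**Lemma 2.** *There are reals $c_0,\dots,c_r$ with $\sum_l|c_l|\le\Lambda$ such that $f(j)=\sum_l c_le^{-l\lambda j}$ satisfies $f(0)=1$ and*
$$0\le f(j)\le\min\{1,\,3e^\tau\gamma_{k,r}\},\qquad j=1,\dots,k.$$

Let $P_f\propto f(W)P$. Conditioning $P_f$ on $A$ gives exactly $P_A$, but $A$ can be far more likely under $P_f$ than under $P$. Put
$$\mu(v)=\langle\mathbf 1_S,\,m(\theta-v\mathbf 1_S)\rangle,\qquad Z_l=\mathbb E_{P^\theta}e^{-l\lambda W}=\exp\Big(-\int_0^{l\lambda}\mu(v)\,dv\Big).$$
The denoiser of $P_f$ is $m^f=g/h$, where
$$h=\mathbb E_{P^\theta}f(W)=\sum_l c_lZ_l,\qquad g=\sum_l c_lZ_l\,m(\theta-l\lambda\mathbf 1_S). \tag{2}$$

We estimate it as follows. First clip the network output to $[0,1]^d$, which preserves (1). Then replace $m$ by $\hat m(\cdot,t)$ in these formulas, and evaluate the integral by $n_0$-point Gauss–Legendre quadrature on each interval $[(l-1)\lambda,l\lambda]$. This gives $\hat Z_l,\hat h,\hat g$ in at most $3rn_0$ calls. Finally, let $\hat m^f_i(\theta,t)$ be the smallest minimizer of $|\hat g_i-y\hat h|$ over $y\in[0,1]$.

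### 3.2 Note-by-Note Sampling Process

We will reject samples outside $A$, so the sampling error must be much smaller than $P_f(A)$. For binary data, the posterior mean of a coordinate determines its posterior law. Updating one coordinate at a time therefore incurs no discretization error. This is an instance of sampling by an observation process (Montanari, 2023). We initialize by alternating noising and denoising, as in the proximal sampler (Lee et al., 2021).

Let $t_j=(1+\kappa)^j\tau/d$ and $\Delta_j=t_{j+1}-t_j$. Appendix A.3 specifies $\kappa,J,R,B,n_0$.

> **Algorithm 1: Sampling with sieve guidance**
>
> *One pass from $x\in\{0,1\}^d$:*
>
> 1. Draw $\theta\sim\mathcal N\big(t_0(x-\frac12\mathbf 1),\,t_0I\big)$.
> 2. For $j=0,\dots,J-1$ and, within each $j$, for $i=1,\dots,d$: draw $b\sim\mathrm{Bernoulli}(\hat m_i^f(\theta,t_j))$ and add an independent $\mathcal N(\Delta_j(b-\frac12),\Delta_j)$ variable to $\theta_i$.
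> 3. Return $(\mathbf 1\{\theta_i>0\})_{i\le d}$.
>
> A *trial* applies $R$ successive passes to the silent roll. Run $B$ independent trials and output the first result in $A$. If there is none, output the silent roll.

**Theoretical Property of the Sampler.** The following is proved in Appendix A.3.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $S$ be arbitrary, and suppose that $W\le k$ almost surely and $P(A)\ge a$. Let $1\le\tau\le r\le k\le d$, $0<\varepsilon\le1/4$ and $G=1+\gamma_{k,r}/a$. Suppose the network is $\delta$-accurate with*
$$\delta\le a^2\Big(\frac{\varepsilon}{dG}\Big)^{C}\Big(\frac{\tau k}{Crd}\Big)^{2r}. \tag{3}$$
*Then the output of Algorithm 1 always lies in $A$, and its law is within total variation $\varepsilon$ of $P_A$. The number of calls is at most*
$$C\,e^{2\tau}\,G\,d^{3/2}r^2\log^5\frac{d}{a\varepsilon}.$$

For $r=k$ we have $G=1$. The cost then depends on the rarity of the key only through a logarithm.

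## 4. Challenges for Every Guided Sampler

Could a better method tolerate a larger error? The obstacle is that at high noise the denoiser is sensitive only to low moments of $W$. Moments above order $r$ affect its mean-square error by roughly $(k/d)^{2r+2}$. By Lemma 1(b), the first $r$ moments can conceal an in-key probability of order $\gamma_{k,r}/\sqrt k$.

Now imagine $M$ themes, exactly one of which has an in-key arrangement. At high noise the network need not reveal which one. At low noise it must, but only at inputs that already identify that theme. The sampler is left to try the themes one by one. Appendix A.4 makes this precise.

**Proposition 2.** *Let $S$ be balanced and $0\le r<k\le d/600$. Let $M$ be an integer with $1\le M\le e^{d/24}$, and let $0<w\le1$. There are laws $P_1,\dots,P_M$ and smooth networks $\hat m_1,\dots,\hat m_M$ such that:*

1. *Under $P_u$, we have $W\le k$ and $P_u(A)\ge w\gamma_{k,r}/(2\sqrt k\,M)$.*
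2. *The network $\hat m_u$ is $2dw^2(28k/d)^{2r+2}$-accurate for $P_u$.*
3. *For every algorithm making at most $N$ calls there is a $u$ for which, given $\hat m_u$, it outputs a point of $A\cap\operatorname{supp}P_u$ with probability at most $(N+1)/M$. This holds even if each call also returns all derivatives of the network.*

*Consequently, for all $a\in(0,1]$ and $\delta>0$,*
$$N^*+1\ \ge\ \frac13\min\left\{e^{d/24},\ \frac{\gamma_{k,r}}{2\sqrt k\,a}\min\Big\{1,\ \sqrt{\frac{\delta}{2d}}\Big(\frac{d}{28k}\Big)^{r+1}\Big\}\right\}. \tag{4}$$

The failure is stronger than a distortion of probabilities. A sampler that always stays in key, such as FGG, outputs a roll of data probability zero with probability at least $1-(N+1)/M$.

## 5. The Cost of Guidance

Define
$$I(\rho)=\int_0^\rho\operatorname{artanh}x\,dx=\tfrac12\big[(1+\rho)\log(1+\rho)+(1-\rho)\log(1-\rho)\big].$$
The next statement, proved in Appendix A.5, is our main result.

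**Proposition 3.** *Let $S$ be balanced and $d\to\infty$.*

***(i) Exact exponent.*** *Suppose $k/\log d\to\infty$ and $k/d\to0$. Fix $\alpha,\rho>0$, and let $a=e^{-\alpha k}$ and $\delta=(k/d)^{2\rho k}$. Then*
$$\frac{\log(1+N^*)}{k}\longrightarrow\begin{cases}(\alpha-I(\rho))_+,&\rho<1,\\[2pt]0,&\rho>1.\end{cases}$$

***(ii) Fixed number of wrong notes.*** *Fix $k\ge1$ and $b>0$. For an absolute constant $C$ and all large $d$:*

- *If $\delta\le a^2d^{-2k-C}$, then $N^*=O_k\big(d^{3/2}\log^5(d/a)\big)$.*
- *If $a\le d^{-b-1}$ and $\delta\ge a^2d^{-2k+2b+3}$, then $N^*>d^b$.*

***(iii) Polynomial cost.*** *Let $1\le k\le d$. Suppose that $\mathcal L=\log(1/a)$ satisfies $\mathcal L/\log d\to\infty$ and $\mathcal L\le d$. Put $r_*=\min\{k,\sqrt{k\mathcal L}\}$. For absolute constants $c,C>0$ and all large $d$:*

- *If $\log(1/\delta)\ge C(\mathcal L+r_*\log d)$, then $N^*\le d^{C}$.*
- *If $\log(1/\delta)\le c\big(\mathcal L+r_*\log(2d/k)\big)$, then $N^*\ge a^{-1/25}$, which is superpolynomial.*

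Part (i) says that the best speed-up over rejection sampling is $e^{kI(\rho)+o(k)}$, until the cost becomes subexponential. Since $I(1)=\log2$, the speed-up is at most $2^{k+o(k)}$ for every $\rho<1$. When $\alpha>\log 2$, the exponent therefore jumps from $\alpha-\log2$ to zero at $\rho=1$.

Part (ii) says that each additional wrong note costs a factor $d^2$ in accuracy.

In part (iii), the two thresholds agree up to constants when $k\le d^{1-\Omega(1)}$. Taking $k=d$ removes the assumption on wrong notes. The threshold for arbitrary binary data then lies between constant multiples of $\sqrt{d\mathcal L}$ and $\sqrt{d\mathcal L}\log d$.

## 6. Limitations and Future Work

Our bounds are worst-case and treat the network as a black box. They do not contradict the good performance of FGG on real music, and the lower bound says little when $a$ is a constant. Condition (1) allows networks that are not the denoiser of any distribution, and Proposition 2 uses this freedom. Training on shifted inputs, or supplying the key as a training condition, changes the problem.

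The accuracy in (3) is beyond present networks except possibly for very small $r$. We count only network calls, assume exact arithmetic, and report no experiments. The critical case $\rho=1$ and the logarithmic gap in Proposition 3(iii) remain open.

## 7. Conclusion

For binary data, the worst-case cost of staying in key while preserving the data distribution is governed by a problem in polynomial approximation. When $\log d\ll k\ll d$, network accuracy determines a polynomial degree, and that degree determines the best exponential gain over rejection sampling. A sieve of small shifts attains this gain.

## A. Proofs of Propositions and Calculation Details

### A.1 Proof of Lemma 1

The discrete Chebyshev polynomials $p_0,\dots,p_k$ have $\deg p_n=n$ and are orthogonal for counting measure on $\{0,\dots,k\}$. They satisfy (Szegő, 1975, §2.8)
$$|p_n(0)|=\frac{k!}{(k-n)!},\qquad \|p_n\|_2^2=\frac{(k+n+1)!}{(2n+1)(k-n)!}.$$
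Put $b_n=\prod_{j<n}\frac{k-j}{k+j+1}$. Direct substitution gives $p_n(0)^2/\|p_n\|_2^2=b_n-b_{n+1}$.

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $r$. Let $e_0$ be the indicator of $0$, and let $\psi=e_0-\Pi e_0$. Telescoping gives
$$\psi(0)=\|\psi\|_2^2=b_{r+1}=\gamma^2 .$$

(a) If $\gamma^2\ge1/2$, take $q=1$. Otherwise take $q=\Pi e_0/(1-\gamma^2)$. For $j\ge1$ we have $\psi(j)^2\le\gamma^2-\gamma^4$, so $|q(j)|\le\gamma/\sqrt{1-\gamma^2}\le\sqrt2\,\gamma$.

(b) Take $\nu_\pm=2\psi_\pm/\|\psi\|_1$, where $\psi_\pm$ are the positive and negative parts. Since $\psi$ is orthogonal to polynomials of degree at most $r$, these are probability laws with equal moments up to order $r$. Also $\nu_-(0)=0$ and
$$\nu_+(0)\ge\frac{2\gamma^2}{\sqrt{k+1}\,\gamma}\ge\frac{\gamma}{\sqrt k}.$$

(c) With $x_j=(2j+1)/(2k+1)$ we have
$$\log\gamma=-\sum_{j=0}^r\operatorname{artanh}x_j,\qquad \sum_{j=0}^r x_j=\frac{(r+1)^2}{2k+1}. \tag{5}$$
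The upper bound follows from $\operatorname{artanh}x\ge x$. If $r+1\le k/2$, then $x_j\le1/2$, and the lower bound follows from $\operatorname{artanh}x_j\le2x_j$. Otherwise
$$\gamma\ge\gamma_{k,k-1}=\binom{2k}{k}^{-1/2}\ge2^{-k}\ge e^{-3(r+1)^2/k}.\qquad\square$$

### A.2 Proof of Lemma 2

For distinct reals $z_0,\dots,z_k$, let $E(z)\le1$ be the minimum of $\max_{j\ge1}|q(z_j)|$ over polynomials of degree at most $r$ with $q(z_0)=1$. If $r=k$, then $E(z)=0$.

If $r<k$, linear programming duality shows that $1/E(z)$ is the least $\ell^1$ norm of weights $y$ such that $q(z_0)=\sum_{j\ge1}y_jq(z_j)$ for all $q$ of degree at most $r$. Some optimal $y$ is supported on at most $r+1$ nodes, where it must consist of Lagrange weights. Hence
$$\frac1{E(z)}=\min_{V\subseteq\{1,\dots,k\},\ |V|=r+1}\ \sum_{j\in V}\ \prod_{i\in V\setminus\{j\}}\frac{|z_0-z_i|}{|z_j-z_i|}.$$

Take $z_j=e^{-\lambda j}$, so that
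$$e^{-\lambda k}\lambda|i-j|\le|z_i-z_j|\le\lambda|i-j|.$$
Each product above is at least $e^{-\lambda kr}\ge e^{-\tau}$ times its value for the nodes $0,1,\dots,k$. Lemma 1(a) therefore gives $E:=E(z)\le\sqrt2\,e^\tau\gamma_{k,r}$.

Let $q$ be optimal, and define the $c_l$ by
$$\sum_lc_lz^l=\frac{q(z)+E}{1+E}.$$
Then $f(0)=1$ and $0\le f(j)\le2E/(1+E)\le\min\{1,3e^\tau\gamma_{k,r}\}$ for $1\le j\le k$.

To bound the coefficients, interpolate at the nodes $z_{lj_0}$, $l=0,\dots,r$, where $j_0=\lfloor k/r\rfloor\ge k/(2r)$. The values at these nodes lie in $[0,1]$. Since $\lambda k\le1$, nodes $l$ and $l'$ are at distance at least $\lambda j_0|l-l'|/e$. A product of $r$ factors $z-z_j$ has coefficient $\ell^1$ norm at most $2^r$. Thus
$$\sum_l|c_l|\le\Big(\frac{2e}{\lambda j_0}\Big)^r\sum_{l=0}^r\frac1{l!\,(r-l)!}=\frac1{r!}\Big(\frac{4e}{\lambda j_0}\Big)^r\le\Big(\frac{8e^2}{\lambda k}\Big)^r\le\Lambda.\qquad\square$$

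### A.3 Proof of Proposition 1

**Parameters.** Set
$$B=\lceil3e^\tau G\log(3/\varepsilon)\rceil,\qquad R=\lceil e^{\tau/4}\log(3B/\varepsilon)\rceil,\qquad \beta=e^{-\tau}\Big(\frac{\varepsilon}{3BR}\Big)^2,$$
$$T=8\log(2d/\beta),\qquad\kappa=(d(1+T))^{-1/2},\qquad J=\min\{j:t_j\ge T\},$$
$$\zeta=\frac{a\beta}{20\,dJ\Lambda},\qquad n_0=\lceil\log_4(8r/\zeta)\rceil .$$
Note that $\kappa\le1/2$. Each of $B,R,1/\beta,J$ is at most an absolute power of $de^\tau G/\varepsilon$. Since $\tau\le r$, condition (3) with a large enough $C$ implies
$$e^{3\tau}d\sqrt\delta\le\zeta. \tag{6}$$

**Step 1: the ideal process.** Draw $X\sim P_f$. Run a pass from $X$, using $b=X_i$ in every update. Each Gaussian observation $y$ of coordinate $i$ has likelihood proportional to $e^{yx_i}$. So at all times the law of $X$ given the observations so far is $P_f^\theta$. The vector $\theta$ therefore evolves exactly as in Algorithm 1 with $m^f$ in place of $\hat m^f$.

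Just before update $(j,i)$, the coordinates of $\theta$ are independent given $X$. Coordinate $i'$ has law $\mathcal N(t'(X_{i'}-\frac12),t')$, where $t'=t_{j+1}$ if $i'<i$ and $t'=t_j$ otherwise. Let $p_f^{ji}$ be the density of $\theta$ at this moment, and let $p^{ji}$ be the corresponding density when $X\sim P$. Since $\mathbb E_Pf(W)\ge a$,
$$p_f^{ji}=\frac{h\,p^{ji}}{\mathbb E_Pf(W)}\le\frac{h\,p^{ji}}a. \tag{7}$$

**Step 2: accuracy at shifted inputs.** We claim that for $\theta\sim p^{ji}$ and $0\le v\le\tau/d$,
$$\mathbb E\|\hat m(\theta-v\mathbf 1_S,t_j)-m(\theta-v\mathbf 1_S)\|_1\le\zeta. \tag{8}$$

The functional $D(p\|q)=\int p^2/q$ is jointly convex and multiplicative over products. For one-dimensional Gaussians with $\kappa'\in\{0,\kappa\}$,
$$D\big(\mathcal N(y+y',(1+\kappa')t)\,\big\|\,\mathcal N(y,t)\big)=(1-\kappa'^2)^{-1/2}\exp\frac{y'^2}{(1-\kappa')t}.$$
Conditionally on $X$, compare a coordinate of $\theta-v\mathbf 1_S$ with the same coordinate of $\Theta_t$, where $t=t_j$. Here $|y'|\le\kappa t/2+v$, so the last display is at most $\exp(\kappa^2(1+t)+4v^2/t)$.

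Since $\tau/d\le t\le T$, the product over coordinates is at most $e^{1+4\tau}\le e^{5\tau}$. By convexity, this bound survives averaging over $X\sim P$. Cauchy–Schwarz and (1) then bound the left side of (8) by $\sqrt d\,(e^{5\tau}\delta/t_0)^{1/2}$. This is at most $\zeta$ by (6).

**Step 3: accuracy of the sieved denoiser.** We have
$$\mu(v)=\frac{\mathbb E_{P^\theta}[We^{-vW}]}{\mathbb E_{P^\theta}[e^{-vW}]}.$$
For complex $v$ with $|\operatorname{Im}v|\le1/k$, the real part of the denominator is at least $\cos(1)\,\mathbb E_{P^\theta}e^{-W\operatorname{Re}v}$. So $\mu$ is analytic in this strip and $|\mu|\le2k$ there.

On a real interval of length $\lambda\le1/k$, Cauchy's estimates show that the Taylor polynomial of degree $2n_0-1$ at the midpoint is within $4k\,4^{-n_0}$ of $\mu$. The Gauss–Legendre rule integrates this polynomial exactly and has positive weights summing to $\lambda$. The total quadrature error over at most $r$ intervals is therefore at most $8r4^{-n_0}\le\zeta$.

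All weights together sum to $r\lambda\le1$, and $y\mapsto e^{-y}$ is 1-Lipschitz on $[0,\infty)$. Hence (8) gives $\mathbb E|\hat Z_l-Z_l|\le2\zeta$ under $p^{ji}$. By (2) and (8),
$$\mathbb E|\hat h-h|\le2\Lambda\zeta,\qquad\mathbb E|\hat g_i-g_i|\le3\Lambda\zeta.$$

For $y\in[0,1]$, the quantities $|\hat g_i-y\hat h|$ and $|g_i-yh|$ differ by at most $|\hat g_i-g_i|+|\hat h-h|$. The first is minimized at $\hat m^f_i$, and the second vanishes at $m_i^f$. Therefore
$$h\,|\hat m_i^f-m_i^f|\le2\big(|\hat g_i-g_i|+|\hat h-h|\big).$$
Combining this with (7),
$$\mathbb E_{p_f^{ji}}|\hat m_i^f-m_i^f|\le10\Lambda\zeta/a. \tag{9}$$

**Step 4: one pass.** Let $\varphi_x$ be the density used in line 1 of a pass, and put $p_f=\sum_xP_f(x)\varphi_x$. Let $\eta(\theta)$ be the total variation distance between $P_f^\theta$ and the output of lines 2–3 started at $\theta$.

Start the actual and ideal processes at the same $\theta\sim p_f$, and couple their coins maximally while they agree. Rounding the ideal final state recovers $X$ except with probability $de^{-T/8}$. So (9) gives
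$$\int\eta\,p_f\le10\,dJ\Lambda\zeta/a+de^{-T/8}=\beta .$$

For every $x\in\{0,1\}^d$, convexity gives
$$D(\varphi_x\|p_f)\le\max_{x'}e^{t_0\|x-x'\|^2}\le e^\tau.$$
Since $\eta\le1$, Cauchy–Schwarz yields $\int\eta\,\varphi_x\le\sqrt{e^\tau\beta}$. A pass from any $x$ is thus within this distance of the kernel
$$K(x,x')=\int\varphi_x(\theta)P_f^\theta(x')\,d\theta=P_f(x')\int\frac{\varphi_x\varphi_{x'}}{p_f}.$$

**Step 5: mixing and rejection.** The kernel $K$ preserves $P_f$. By Cauchy–Schwarz,
$$\int\frac{\varphi_x\varphi_{x'}}{p_f}\ge\Big(\int\sqrt{\varphi_x\varphi_{x'}}\Big)^2=e^{-t_0\|x-x'\|^2/4}\ge e^{-\tau/4}.$$
So $K(x,\cdot)\ge e^{-\tau/4}P_f$ for every $x$. The law of a trial is therefore within
$$\exp(-Re^{-\tau/4})+R\sqrt{e^\tau\beta}\le\frac{2\varepsilon}{3B}$$
of $P_f$.

By Lemma 2,
$$P_f(A)\ge\frac a{a+3e^\tau\gamma_{k,r}}\ge\frac1{3e^\tau G}.$$
Hence $B$ exact draws from $P_f$ all miss $A$ with probability at most $\varepsilon/3$. Otherwise the first hit has law $P_A$. Replacing the exact draws by trials costs at most $2\varepsilon/3$, so the total error is at most $\varepsilon$.

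**Number of calls.** With $\ell=\log(d/(a\varepsilon))$, we have
$$B=O(e^\tau G\ell),\quad R=O(e^{\tau/4}\tau\ell),\quad J=O(\sqrt{d\tau\ell}\;\ell),\quad n_0=O(r\ell).$$
The total is at most $BR\cdot dJ\cdot3rn_0=O(e^{2\tau}Gd^{3/2}r^2\ell^5)$. $\square$

### A.4 Proof of Proposition 2

**Construction.** Put $n=d-|S|$ and $s=|S|-1$. Then $n\ge d/3\ge200k$ and $s\ge d/4$.

By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of the cube. Since $M\le e^{n/8}$, greedy selection gives themes $y_1,\dots,y_M\in\{0,1\}^{S^c}$ at pairwise Hamming distance at least $n/4$.

Fix $i_0\in S$, and let $z^\circ\in\{0,1\}^S$ be its indicator. Define laws $\pi_\pm$ on $\{0,1\}^S$ as follows: draw $j\sim\nu_\pm$ from Lemma 1(b), and take the indicator of a uniform $j$-subset of $S\setminus\{i_0\}$. Let $\sigma=\pi_+-\pi_-$. Writing $x=(z,y)$, set
$$P_0(z,y)=\frac{\mathbf 1\{z=z^\circ\}+\pi_-(z)}{2M}\sum_{u=1}^M\mathbf 1\{y=y_u\},$$
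$$P_u(z,y)=P_0(z,y)+\frac{w}{2M}\,\sigma(z)\,\mathbf 1\{y=y_u\}.$$
These are probability laws with $W\le k$. The only point of $A\cap\operatorname{supp}P_u$ is $(0,y_u)$, and its mass is $w\nu_+(0)/(2M)$. This proves item 1.

Let $m_0$ and $m_u$ be the exact denoisers. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. Define
$$\chi_u(\theta)=\prod_{u'\ne u}\chi\big(\langle\theta_{S^c},y_u-y_{u'}\rangle\big),\qquad\hat m_u=m_0+\chi_u\,(m_u-m_0).$$

**Queries.** The closed supports of the $\chi_u$ are pairwise disjoint. Outside the support of $\chi_u$, the functions $\hat m_u$ and $m_0$ agree together with all their derivatives.

Fix the algorithm's randomness and run it on $m_0$, stopping after at most $N$ calls. For all but at most $N$ values of $u$, its run on $\hat m_u$ is identical. The output of this run equals $(0,y_u)$ for at most one $u$. Averaging over $u$ and the randomness proves item 3.

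**Reduction of the error to a second moment.** Fix $t$ and $u$. Let $\varphi_z$ and $\varphi_y$ be the conditional densities of the two blocks of $\Theta_t$, and let $p_u$ be its density under $P_u$. Put
$$U=\sum_z\sigma(z)\varphi_z,\qquad U'=\sum_z\sigma(z)\,z\,\varphi_z .$$
In the identity $p_u(m_u-m_0)=\sum_xP_u(x)(x-m_0)\varphi_x$, the contribution of $P_0$ is zero. Thus
$$p_u(m_u-m_0)=\frac{w}{2M}\,\varphi_{y_u}\Big[(U',0)+U\big((0,y_u)-m_0\big)\Big].$$
The bracket has squared norm at most $2\|U'\|^2+2dU^2$. Also $p_u\ge\varphi_{y_u}\varphi_{z^\circ}/(2M)$.

The network error is $(1-\chi_u)(m_0-m_u)$, and $\chi_u$ depends only on the second block. The integral therefore factorizes:
$$\mathbb E\|\hat m_u-m_u\|^2\le\frac{w^2}{M}\,\Pr_{\varphi_{y_u}}[\chi_u<1]\int\frac{\|U'\|^2+dU^2}{\varphi_{z^\circ}}. \tag{10}$$

Under $\varphi_{y_u}$, the variable $\langle\theta_{S^c},y_u-y_{u'}\rangle$ has law $\mathcal N(tn'/2,tn')$, where $n'\ge n/4$ is the distance between the two themes. Markov's inequality for its exponential with parameter $-1/2$, followed by a union bound, gives
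$$\Pr_{\varphi_{y_u}}[\chi_u<1]\le Me^{1/2}e^{-nt/32}. \tag{11}$$

For $z,z'$ in the support of $\sigma$, coordinate $i_0$ is zero. Hence
$$\int\frac{\varphi_z\varphi_{z'}}{\varphi_{z^\circ}}=e^{t\langle z-z^\circ,\,z'-z^\circ\rangle}=e^te^{t\langle z,z'\rangle}.$$
The integral in (10) thus equals $e^t(F'(t)+dF(t))$, where
$$F(t)=\sum_{z,z'}\sigma(z)\sigma(z')e^{t\langle z,z'\rangle}.$$

**Moment matching.** Let $v=e^t-1$, and expand $e^{t\langle z,z'\rangle}=\prod_i(1+vz_iz_i')$. Under $\pi_\pm$, a given $j$-subset of $S\setminus\{i_0\}$ is fully occupied with probability $\mathbb E_{\nu_\pm}\binom Wj/\binom sj$. Therefore
$$F(t)=\sum_{j=r+1}^k\frac{v^j}{\binom sj}\Big(\mathbb E_{\nu_+}\tbinom Wj-\mathbb E_{\nu_-}\tbinom Wj\Big)^2\le\sum_{j=r+1}^k\binom kj\Big(\frac{kv}s\Big)^j.$$
The terms with $j\le r$ vanish by Lemma 1(b). The inequality uses $0\le\binom Wj\le\binom kj$ and $\binom kj/\binom sj\le(k/s)^j$. The first expression has nonnegative coefficients and $te^t/v\le1+t$, so
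$$tF'(t)\le k(1+t)F(t).$$

Put $b=n/(64k)\ge1$ and $\Gamma=bs/k\ge(d/28k)^2\ge1$. Bernoulli's inequality gives $1+bv\le e^{bt}$. Hence
$$F(t)\le\Gamma^{-(r+1)}(1+bv)^k\le\Big(\frac{28k}d\Big)^{2r+2}e^{nt/64}.$$
Substitute this and (11) into (10), and use $k(1+t)+dt\le de^{2t}$:
$$t\,\mathbb E\|\hat m_u-m_u\|^2\le2dw^2\Big(\frac{28k}d\Big)^{2r+2}e^{3t-nt/64}.$$
Since $n\ge200$, the last factor is at most $1$. This proves item 2.

**Proof of (4).** Take $w$ to be the inner minimum in (4), and let $Y$ be the outer minimum. If $Y<1$ there is nothing to prove. Otherwise take $M=\lfloor Y\rfloor\ge Y/2$. All $M$ instances are then admissible. Total variation error at most $1/4$ forces $(N+1)/M\ge3/4$, so $N+1\ge3Y/8$. $\square$

### A.5 Proof of Proposition 3

**(i)** For $0<\rho'<1$, the sum in (5) is a Riemann sum, and so
$$k^{-1}\log\gamma_{k,\lfloor\rho'k\rfloor}\to-I(\rho').$$

For the lower bound, let $\rho<\rho'<1$ and $r=\lfloor\rho'k\rfloor$. Then
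$$\sqrt{\delta/2d}\,(d/28k)^{r+1}\ge\exp\big((\rho'-\rho)k\log(d/k)-O(k)\big)\ge1$$
for large $d$. Since $\log d\ll k\ll d$, inequality (4) gives
$$\log(1+N^*)\ge k(\alpha-I(\rho'))-o(k).$$
Let $\rho'\downarrow\rho$, and note that $\log(1+N^*)\ge0$.

For the upper bound with $\rho<1$, take $r=\lfloor\rho'k\rfloor$ with $0<\rho'<\rho$. With $\rho>1$, take $r=k$. In both cases let $\varepsilon=1/4$ and $\tau=\eta r$ for a fixed $\eta\in(0,1)$.

The right side of (3) is $(k/d)^{2r}e^{-O(k)}$. It exceeds $\delta$ for large $d$, because $\rho k-r=\Omega(k)$ and $d/k\to\infty$. Proposition 1 gives
$$\log(1+N^*)\le2\eta k+\log G+o(k).$$
Here $\log G=k(\alpha-I(\rho'))_++o(k)$ in the first case, and $G=1$ in the second. Let $\eta\downarrow0$ and $\rho'\uparrow\rho$.

**(ii)** For the first claim, apply Proposition 1 with $r=k$, $\tau=1$ and $\varepsilon=1/4$. Then $G=1$, and (3) holds for large $d$ after increasing the absolute constant in the exponent by one. For the second claim, (4) with $r=k-1$ gives $N^*+1=\Omega_k(d^{b+1})$.

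**(iii)** For the first claim, take $\tau=1$, $\varepsilon=1/4$ and
$$r=\min\{k,\lceil\sqrt{3k\mathcal L}\rceil\}\le3r_*.$$
Either $\gamma_{k,r}=0$, or $\gamma_{k,r}\le a$ by Lemma 1(c). So $G\le2$, and (3) follows from the assumed bound on $\delta$. The number of calls is polynomial because $\mathcal L\le d$.

For the second claim, use monotonicity to replace $k$ by $k'=\min\{k,\lfloor d/600\rfloor\}\ge k/1200$. Choose $r$ by
$$r+1=\min\{k',\lceil\sqrt{k'\mathcal L}/4\rceil\}\ge r_*/4800.$$
Then $(r+1)^2/k'\le\mathcal L/8+2$, so Lemma 1(c) gives $\gamma_{k',r}\ge e^{-3\mathcal L/8-6}$.

Also $d/(28k')\ge\max\{21,\,d/(28k)\}$, which implies $\log(d/(28k'))\ge\frac13\log(2d/k)$. For small enough $c$, the assumption on $\delta$ therefore gives
$$\sqrt\delta\,(d/28k')^{r+1}\ge e^{-\mathcal L/8}.$$
Now (4) yields
$$N^*+1\ge\tfrac13\min\big\{e^{d/24},\,e^{\mathcal L/2-O(\log d)}\big\}.$$
Since $\log d\ll\mathcal L\le d$, we conclude that $N^*\ge e^{\mathcal L/25}$ for large $d$. $\square$
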